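\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{An Entropy Bound and Its Converse for Departure Rates in Dynamic User Equilibrium with Elastic Demands on Vickrey Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The known {\it a priori} bound on the total departure rate $H$ in a {\it dynamic user equilibrium with elastic demand} (E-DUE) grows with the network. For networks of Vickrey queues in which no link enters an origin, we find the best bound that involves only the total capacity $C$ of the links leaving the origins. If the schedule penalty has slope at least $\Delta\in(-1,0)$, then every E-DUE satisfies $\int H\log\big((1+\Delta)H/C\big)\,dt\leq 0$. With one origin and free route choice, this holds on every initial time interval. Our main result is a converse. On a long enough horizon, any profile that satisfies these inequalities and keeps a bottleneck of capacity $C$ busy is approximated in $L^1$ by all equilibria of a suitable tree, with many destinations, a steep lateness penalty and highly elastic demand. Hence $L\log L$ is the best integrability of $H$ that is uniform in the network, and there is no uniform $L^2$ bound. A second construction shows that uniform $L^{1+\varepsilon}$ bounds fail even for one origin-destination pair, on series-parallel networks with a fixed piecewise linear penalty.

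\medskip

\noindent \textbf{Keywords:} \textit{dynamic user equilibrium; elastic demand; a priori bounds; entropy; Vickrey model}
\end{abstract}

\section{Introduction}

This paper asks how far one can improve the estimate of departure rates that underlies the existence theory of \cite{HFYb} for dynamic user equilibrium with elastic demand (E-DUE). In that model, which extends \cite{Friesz1993}, travelers decide whether to travel, when to leave and which route to take.

\subsection{Introductory remarks on bounds for departure rates}

E-DUE is formulated in a Hilbert space of square-integrable path flows, where the feasible set is unbounded. A bound on the flows must therefore come from the behavior of travelers. \cite{HFYb} assume that the schedule penalty has slope at least $\Delta>-1$, that first-in-first-out (FIFO) holds, and that exit capacities are at most $M^{max}$. Their Lemma 7.2 then bounds each path flow of a time-discretized problem by $3M^{max}/(1+\Delta)$.\footnote{Its proof compares a time cell with the preceding one, and so does not cover the first cell. We use neither that lemma nor the existence theorem drawn from it.} The resulting bound on the total departure rate $H$ grows with the number of paths.

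At a single bottleneck of capacity $C$ one has $H\leq C/(1+\Delta)$, with equality for early travelers when the earliness penalty is linear \citep{Vickrey, ADL}. Suppose now that an arbitrary network lies behind this bottleneck. Does the bound survive, perhaps with a larger constant? If not, does $H$ at least stay in a fixed ball of the Hilbert space? Both answers are negative. What survives is a bound on the geometric mean of $H$ over travelers.

\subsection{Some history of the problem}

The estimate above originates in the fixed-demand analysis of \cite{HFYa} and is also used by \cite{HFSL}. For kinematic wave models, \cite{BH} prove that equilibrium departure rates are bounded on each given network when arrival costs have positive derivative. These bounds all depend on the network.

The closest earlier example is due to \cite{CCO}, who study route choice with a constant inflow. In their network of three nodes, the last $13/20$ of an initial portion of the flow arrives at $13/12$ times the inflow rate. They chain copies to obtain pulses of arbitrarily high rate. The share of flow that reaches $K$ times the inflow rate in such a chain is about $K^{-5.4}$, which is compatible with a uniform $L^2$ bound. Their device of opening two branches one after the other and draining them together appears in both of our constructions.

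Logarithmic estimates for FIFO queues are also known. \cite{Bramson} uses an entropy function to prove stability of FIFO fluid networks. \cite{CCOo}, continuing the work of \cite{BFA} on the price of anarchy, bound the growth of queues by the logarithm of the derivative of the arrival time. Our upper bound adapts this idea to departure time choice. The principal contribution here is the converse.

\subsection{Main results}

All results concern Vickrey networks in which no link enters an origin. Let $C$ be the total capacity of the links leaving the origins, and put $b=1/(1+\Delta)$.

Theorem \ref{entropythm} shows that every E-DUE satisfies $\int H\log (H/(bC))\,dt\leq 0$. With one origin and free route choice, the inequality holds up to every time $t$. On a fixed horizon, therefore, only $O(1/\log K)$ travelers can depart at times when $H\geq KbC$.

Theorem \ref{conversethm} shows that, for profiles that keep a bottleneck of capacity $C$ busy, these inequalities characterize the $L^1$ limits of single-origin equilibrium departure rates. It requires $-1<\Delta<0$ and a long enough horizon. The examples are trees, and the approximation holds for every one of their equilibria. It follows that the order $1/\log K$ is attained and that no uniform bound stronger than $L\log L$ exists (Corollary \ref{sharpcor}). The construction lets a small group of early travelers leave queues on very many links. These queues later drain in parallel and compress the traffic behind them. The law of large numbers shows that this can be done with almost no waste.

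These trees have many destinations, a steep lateness penalty and nearly flat inverse demand functions. Theorem \ref{singlethm} dispenses with all three features. For one origin-destination pair and a fixed penalty with linear earliness and lateness terms, it gives series-parallel networks with an equilibrium in which at least a constant times $(\log K)^{-23}$ travelers depart while $H\geq KbC$. This rules out every uniform $L^{1+\varepsilon}$ bound, although we do not claim that the exponent $23$ is sharp. Both lower bounds concern $H$, not individual path flows.

\subsection{Organization}

Section \ref{secbackground} sets out the model. Section \ref{secentropy} proves the entropy bound and Section \ref{secconverse} its converse. Section \ref{secsingle} treats a single origin-destination pair. The two network constructions are carried out in the Appendix.

\section{Notation and background}\label{secbackground}

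\subsection{Network loading with Vickrey queues}

Departures take place in a fixed interval $[t_0,t_f]$, on a finite network that is empty at time $t_0$. Link $a$ has capacity $M_a\in(0,\infty)$ and free-flow time $d_a\geq 0$. Parallel links are allowed, and every directed cycle has positive free-flow time. If $u_a$ is the inflow rate, a traveler entering at time $s$ leaves at time
\begin{equation}\label{exit}
E_a(s)~=~d_a+\max_{t_0\leq r\leq s}\Big\{r+\frac{1}{M_a}\int_r^s u_a\Big\}.
\end{equation}
The function $E_a$ is nondecreasing and absolutely continuous, and the wait $q_a(s)=E_a(s)-s-d_a$ is nonnegative. Almost everywhere,
\begin{equation}\label{slope}
E_a'=u_a/M_a\quad\hbox{where } q_a>0,\qquad\qquad E_a'=1\geq u_a/M_a\quad\hbox{where } q_a=0.
\end{equation}
Thus FIFO holds and the outflow is at most $M_a$, which is assumption (A2) of \cite{HFYb}.

Let $\mathcal{W}$ be the set of origin-destination pairs, $\mathcal{P}_{ij}$ a set of simple paths for the pair $(i,j)$, and $\mathcal{P}$ the union of these sets. Route choice is {\it free} if each $\mathcal{P}_{ij}$ contains all simple paths from $i$ to $j$. The path flows are $h_p\in L^2_+[t_0,t_f]$, and
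$$
H~=~\sum_{p\in\mathcal{P}}h_p,\qquad\qquad Q_{ij}~=~\sum_{p\in\mathcal{P}_{ij}}\int_{t_0}^{t_f}h_p\,dt.
$$
A traveler who departs at time $t$ on path $p$ enters link $a\in p$ at time $\tau_{p,a}(t)$ and arrives at time $\tau_p(t)$. Both are compositions of the functions \eqref{exit}. The measure $u_a\,ds$ is the sum, over $p\ni a$, of the images of $h_p\,dt$ under $\tau_{p,a}$.

\subsection{Dynamic user equilibrium with elastic demand}

Given a desired arrival time $T_A<t_f$ and a schedule penalty $f$, the effective delay is
$$
\Psi_p(t,h)~=~g\big(\tau_p(t)\big)-t,\qquad\qquad g(s)~=~s+f(s-T_A).
$$
Let $\Theta=(\Theta_{ij})$ be the inverse demand function.

\begin{definition}{\bf (E-DUE)} The pair $(h,Q)$ is an E-DUE if, for all $(i,j)\in\mathcal{W}$, all $p\in\mathcal{P}_{ij}$ and almost all $t\in[t_0,t_f]$, we have $\Psi_p(t,h)\geq\Theta_{ij}[Q]$, with equality whenever $h_p(t)>0$.
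\end{definition}

Besides (A2), we use two assumptions. The first is that of \cite{HFYb}, imposed on the whole real line.

\medskip
\noindent {\bf (A1).} The function $f$ is continuous, and $f(s_2)-f(s_1)\geq\Delta(s_2-s_1)$ for all $s_1<s_2$, where $\Delta>-1$. We write $b=1/(1+\Delta)$.

\medskip
\noindent {\bf (A3).} No link enters an origin. The links leaving origins are called {\it entry links}, and $C$ is their total capacity.
\medskip

Under (A1), $g$ is an increasing bijection with a $b$-Lipschitz inverse. In an E-DUE, $\tau_p(t)\geq g^{-1}(t+\Theta_{ij}[Q])$, with equality where $h_p>0$. Consequently
\begin{equation}\label{taub}
\tau_p'~\leq~b\qquad\hbox{almost everywhere on }\{h_p>0\}.
\end{equation}
Our examples use the penalty $f_{\beta,\gamma}(s)=\max\{-\beta s,\gamma s\}$ with $0<\beta<1$ and $\gamma>0$, for which $b=1/(1-\beta)$. Logarithms are natural unless a base is shown, and $0\log 0=0$.

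\section{The entropy bound for E-DUE}\label{secentropy}

\begin{theorem}\label{entropythm}{\bf (Entropy bound)} Under (A1) and (A3), every E-DUE satisfies
\begin{equation}\label{entropy}
\int_{t_0}^{t}H\log\frac{H}{bC}~\leq~0
\end{equation}
for $t=t_f$. If there is one origin and route choice is free, then \eqref{entropy} holds for all $t\in[t_0,t_f]$.
\end{theorem}

\begin{proof}
By \eqref{slope} and $z\log z\geq z-1$, we have $u_a\log E_a'\geq M_a(E_a'-1)=M_aq_a'$ almost everywhere. Hence
\begin{equation}\label{link}
\int_{t_0}^s u_a\log E_a'~\geq~M_aq_a(s)~\geq~0\qquad\forall s\geq t_0.
\end{equation}
The integrand is integrable because $u_a$ is square integrable with bounded support.

For $u_a\,ds$-almost every $s$, the derivative $E_a'(s)$ exists and is positive. The chain rule therefore gives $\log\tau_p'(t)=\sum_{a\in p}\log E_a'(\tau_{p,a}(t))$ for $h_p\,dt$-almost every $t$. Integrating, summing over paths and using \eqref{taub}, we get
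\begin{equation}\label{chain}
\sum_a\int u_a\log E_a'~=~\sum_p\int h_p\log\tau_p'~\leq~\log b\int H.
\end{equation}
By \eqref{link}, we may drop all links other than the entry links from the left side. By (A3), the inflows of the entry links sum to $H$. Then \eqref{slope} and the convexity of $z\log z$ give
$$
\sum_{a~\mathrm{entry}}u_a\log E_a'~\geq~\sum_{a~\mathrm{entry}}u_a\log\frac{u_a}{M_a}~\geq~H\log\frac{H}{C},
$$
which proves \eqref{entropy} for $t=t_f$.

Now assume one origin and free route choice. Let $\ell_v(t)$ be the earliest time at which node $v$ can be reached after departure at time $t$. By FIFO, walks with cycles are never faster than simple paths, so almost every traveler reaches the destination as early as possible. We claim the same for every node $v$ on the traveler's path $p$. Let $R$ be the nondecreasing function that maps the time at $v$ to the arrival time along the rest of $p$. If the traveler reaches $v$ at time $s>\ell_v(t)$, then $R$ must be constant on $[\ell_v(t),s]$. There are only countably many values that $R$ takes on intervals, and the mass arriving at any one instant is zero. This proves the claim.

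It follows that, up to a null set, the users of a link $a=(v,w)$ who depart by time $t$ are those who enter it by time $\ell_v(t)$. Thus \eqref{chain} holds with the path integrals stopped at $t$ and the link integrals stopped at $\ell_v(t)$. The rest of the argument is unchanged.
\end{proof}

Since $z\log z\geq -1/e$, the theorem implies, for all $K>1$,
\begin{equation}\label{LlogL}
\int_{t_0}^{t_f}H\log^+\frac{H}{bC}~\leq~\frac{bC(t_f-t_0)}{e},\qquad\qquad\int_{\{H\geq KbC\}}H~\leq~\frac{bC(t_f-t_0)}{e\log K}.
\end{equation}

\section{The converse of the entropy bound}\label{secconverse}

\subsection{Routing a stream of unit rate through a tree}

We first leave departure time choice aside. Number the travelers by $x\in[0,m]$, and let traveler $x$ reach the root $o$ of a finite out-tree at time $x$. All free-flow times are zero, and $M_w$ denotes the capacity of the link into node $w$.

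A {\it plan} consists of such a tree and finitely many {\it exits} $(v_j,I_j,\sigma_j)$. The fraction $\sigma_j>0$ of the travelers in the interval $I_j$ goes to node $v_j$ and leaves the tree there. We require $\sum_j\sigma_j\mathbf{1}_{I_j}=1$ almost everywhere. Let $X_w(x)$ count the travelers in $[0,x]$ who use the link $(v,w)$. The {\it clock} $\ell_w(x)$ is the time at which traveler $x$ would reach $w$. By \eqref{exit},
\begin{equation}\label{clock}
\ell_o(x)=x,\qquad\qquad \ell_w(x)~=~\max_{z\leq x}\Big\{\ell_v(z)+\frac{X_w(x)-X_w(z)}{M_w}\Big\}.
\end{equation}
A plan {\it obeys} a positive step function $y$ if, for every exit $j$, we have $\ell_{v_j}'\leq y$ almost everywhere on $[0,\sup I_j]$. Where $y<1$, such a plan delivers travelers faster than they reach the root.

\begin{proposition}\label{planprop}
Let $y$ be a positive step function on $[0,m]$ with $\int_0^x\log y\geq 0$ for all $x$. Then for every $c>1$ some plan obeys $cy$.
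\end{proposition}

This is contained in Lemma \ref{inductionlemma} of the Appendix.

\subsection{Characterization of equilibrium departure profiles}

We need the following case of Theorem 2 of \cite{Browder}, obtained by applying it in the weak topology. A result of this kind is used for route choice equilibria by \cite{CCL}.

\begin{theorem}\label{browderthm}\citep{Browder}
Let $\mathcal{K}$ be a nonempty closed bounded convex subset of a Hilbert space $V$. Let $F:\mathcal{K}\to V$ be continuous from the weak topology to the norm topology. Then some $h\in\mathcal{K}$ satisfies $\langle F(h),h'-h\rangle\geq 0$ for all $h'\in\mathcal{K}$.
\end{theorem}

\begin{theorem}\label{conversethm}{\bf (Converse of the entropy bound)}
Fix $\beta\in(0,1)$, $b=1/(1-\beta)$, $C>0$, and times $t_0<0<bT<T_A<t_f$. Let $\bar H\geq 0$ be integrable, vanish outside $[0,T]$, and keep a bottleneck of capacity $C$ busy:
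\begin{equation}\label{busy}
\int_0^t\bar H~\geq~Ct\qquad\forall t\in[0,T].
\end{equation}
Then the following are equivalent.
\begin{itemize}
\item[(a)] $\int_0^t\bar H\log\big(\bar H/(bC)\big)\leq 0$ for all $t\in[0,T]$.
\item[(b)] $\bar H$ is an $L^1$ limit of total departure rates of E-DUEs with one origin and free route choice, where (A1) holds with $\Delta=-\beta$ and (A3) holds with entry capacity $C$.
\item[(c)] For every $\varepsilon>0$ there are an out-tree with one entry link of capacity $C$, a penalty $f_{\beta,\gamma}$, and separable, positive, continuous, strictly decreasing inverse demand functions, such that an E-DUE exists and every E-DUE satisfies $\|H-\bar H\|_{L^1}<\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (c) implies (b). By Theorem \ref{entropythm} and Fatou's lemma, (b) implies (a). We prove that (a) implies (c), in units for which $C=1$.

\medskip
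(i)[\emph{Reduction to a step function}] On $[0,T]$, replace $\bar H$ by $(1-s)\bar H+s$ for a small $s>0$. This preserves \eqref{busy}, and by convexity the integral in (a) is now at most $-st\log b$. Next replace the function by its averages over the cells of a fine grid. By Jensen's inequality both estimates persist at the grid points, and by linearity they persist between them. These changes are arbitrarily small in $L^1$. So we may assume that $\bar H$ is a positive step function on $[0,T]$ and that, for some $c\in(1,b)$,
$$
\int_0^t\bar H\log\frac{c^2\bar H}{b}~\leq~0\qquad\forall t\in[0,T].
$$

(ii)[\emph{The instance}] Give the entry link capacity $1$ and free-flow time $0$. By \eqref{exit} and \eqref{busy}, under the profile $\bar H$ a traveler who departs at $t\in[0,T]$ leaves this link at time $x(t)=\int_0^t\bar H$. Define $y(x(t))=b/(c^2\bar H(t))$. Proposition \ref{planprop} gives a plan that obeys $cy$. Attach its tree behind the entry link.

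Let $[s_j,e_j]$ be the interval of departure times corresponding to $I_j$. After subdividing exits, $\sigma_j\bar H$ equals a constant $\mu_j$ on this interval. Put $\bar h_j=\mu_j\mathbf{1}_{[s_j,e_j]}$, so that $\sum_j\bar h_j=\bar H$.

For any flows $h=(h_j)$, where $h_j$ is routed to $v_j$, let $\ell_v(t,h)$ be the time at which a traveler departing at $t$ reaches $v$. It satisfies the recursion in \eqref{clock} with departure time as the variable. Hence $\ell_v(t,h)$ depends only on the flows up to time $t$, is nondecreasing in $h$, and converges uniformly in $t$ when $h$ converges weakly in $L^2$. Because the plan obeys $cy$, the slope of $\ell_{v_j}(\cdot,\bar h)$ is at most $b/c$ on $[t_0,e_j]$.

Join $v_j$ to a new destination $j$ by a link of capacity $\mu_j/b$ and free-flow time
$$
d_j~=~T_A-b(e_j-s_j)-\ell_{v_j}(s_j,\bar h)~\geq~T_A-bT~>~0.
$$
Set $L_j(t)=\min\{T_A,\,T_A+b(t-e_j)\}$. The slope bound shows that
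\begin{equation}\label{cross}
L_j(t)-d_j-\ell_{v_j}(t,\bar h)\quad\hbox{has the same sign as }t-s_j\qquad\forall t\in[t_0,e_j].
\end{equation}
For any flows, \eqref{exit} applied to the last link gives
\begin{equation}\label{last}
\tau_j(t')-\tau_j(t)~\geq~\frac{b}{\mu_j}\int_t^{t'}h_j\qquad (t<t'),
\end{equation}
with equality if that link has a queue throughout, that is, if $\tau_j>d_j+\ell_{v_j}(\cdot,h)$ on $(t,t']$.

Take the penalty $f_{\beta,\gamma}$ and the inverse demands $\Theta_j[Q]=(T_A-e_j)/(1+Q_j/\gamma)$. Write $L_j^\gamma(t)=g^{-1}(t+\Theta_j[Q])$. The equilibrium conditions say that $\tau_j\geq L_j^\gamma$, with equality where $h_j>0$.

\medskip
(iii)[\emph{Existence}] Apply Theorem \ref{browderthm} with $\mathcal{K}=\{h:0\leq h_j\leq 2\mu_j\}$ and $F_j(h)=\Psi_j(\cdot,h)-\Theta_j[Q]$. The solution has $h_j=0$ where $\tau_j>L_j^\gamma$, and $h_j=2\mu_j$ where $\tau_j<L_j^\gamma$. By \eqref{cross},
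$$
\tau_j(t_0)~=~t_0+d_j~>~L_j(t_0)~\geq~L_j^\gamma(t_0).
$$
Suppose that $\tau_j(t')<L_j^\gamma(t')$ for some $t'$, and let $t$ be the last earlier time of equality. By \eqref{last}, $\tau_j$ increases by at least $2b(t'-t)$ on $[t,t']$, whereas $L_j^\gamma$ increases by at most $b(t'-t)$. This is a contradiction, so the solution is an E-DUE.

\medskip
(iv)[\emph{Convergence of all equilibria}] Let $\gamma_n\to\infty$, and let $h^n$ be any E-DUE for $\gamma_n$. By \eqref{taub} and \eqref{last}, $0\leq h_j^n\leq\mu_j$. The demands are therefore bounded, and $L_j^{\gamma_n}\to L_j$ uniformly. Any weak limit point $h$ satisfies
$$
0\leq h_j\leq\mu_j,\qquad\tau_j\geq L_j,\qquad h_j\,(\tau_j-L_j)=0\quad\hbox{almost everywhere}.
$$
Since $L_j$ is constant after $e_j$, inequality \eqref{last} gives $h_j=0$ after $e_j$.

We claim that $h=\bar h$. Let $t^*$ be the largest time up to which they agree, and suppose $t^*<T$. Consider a short interval $[t^*,t']$. If $s_j>t^*$, then \eqref{cross} and continuity give $\tau_j>L_j$ on this interval, so $h_j=0$ there. If $e_j\leq t^*$, then again $h_j=0$. For the remaining $j$ we have $s_j\leq t^*<e_j$, so $h_j\leq\mu_j=\bar h_j$ there. Thus $h\leq\bar h$ on $[t_0,t']$. For the remaining $j$, monotonicity and \eqref{cross} now give
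$$
\tau_j~\geq~L_j~>~d_j+\ell_{v_j}(\cdot,\bar h)~\geq~d_j+\ell_{v_j}(\cdot,h)\qquad\hbox{on }(s_j,t'],
$$
while $\tau_j(s_j)=L_j(s_j)$. The equality case of \eqref{last} yields $\int_{s_j}^{t'}h_j\geq\mu_j(t'-s_j)$. So $h=\bar h$ up to $t'$, contradicting the choice of $t^*$. Both flows vanish after $T$, and the claim follows.

Hence $h^n\to\bar h$ weakly, and
$$
\|h_j^n-\bar h_j\|_{L^1}~=~\int_{[s_j,e_j]}(\mu_j-h_j^n)+\int_{[t_0,t_f]\setminus[s_j,e_j]}h_j^n~\longrightarrow~0.
$$
The equilibria $h^n$ were arbitrary, so (c) holds for all large $\gamma$.
\end{proof}

\begin{corollary}\label{sharpcor}{\bf (Optimality of $L\log L$)} Fix $\beta$, $C$, $T$, $T_A$ and the horizon as in Theorem \ref{conversethm}.
\begin{itemize}
\item[(i)] For every $K\geq 2$ there is an instance on a tree that has an E-DUE, and in which every E-DUE satisfies
$$
\int_{\{H\geq KbC\}}H~\geq~\frac{CT\log b}{8\log (2K)}.
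$$
\item[(ii)] Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. Then $\int\Phi(H)\,dt$ is bounded over all E-DUEs of all instances satisfying (A1) and (A3) with these data if and only if $\Phi(z)=O(z\log z)$ as $z\to\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\bar H=C$ on $[0,T/2]$, and let $\bar H=2KbC$ on the following interval of length
$$
w~=~\frac{T\log b}{4Kb\log(2K)}~\leq~\frac{T}{2}.
$$
Conditions \eqref{busy} and (a) hold with $T/2+w$ in place of $T$. Applying (c) with $\varepsilon=KbCw/2$ shows that $H\geq KbC$ on a set of measure at least $w/2$. This proves (i). It also gives $\int\Phi(H)\geq\Phi(KbC)\,w/2$, which proves necessity in (ii). Sufficiency follows from \eqref{LlogL}.
\end{proof}

\section{A single origin-destination pair}\label{secsingle}

Suppose that travelers, numbered by $x$, enter a two-terminal network at prescribed times. A {\it route equilibrium} is a flow in which almost every traveler uses a fastest path. Its {\it arrival clock} $\ell(x)$ is the earliest possible arrival time of traveler $x$. We use the following known fact: in an acyclic Vickrey network with constant inflow, a route equilibrium for $x\in[0,1]$ extends to one for $x\in[0,\infty)$. See \cite{KS}, \cite{CCL}, and Section 2 and Theorem 3.1 of \cite{OSV}.

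\begin{proposition}\label{pulseprop}
For every $b>1$ there is $\kappa>0$ with the following property. For every $K\geq 2$ there is a series-parallel network, entered by traveler $x\in[0,1]$ at time $x$, with a route equilibrium such that $\ell(0)=0$, $\ell'\leq b$ on $[0,1]$, and $\ell'\leq 1/K$ on an interval of length at least $\kappa(\log_2K)^{-23}$.
\end{proposition}

The proof is given at the end of the Appendix.

\begin{theorem}\label{singlethm}{\bf (No uniform $L^{1+\varepsilon}$ bound for one origin-destination pair)}
Fix $\beta\in(0,1)$, $\gamma>0$ and the penalty $f_{\beta,\gamma}$. Let $t_0<0$, $T_A=b(1+\gamma)/\beta$ and $t_f=T_A+1$. There is $\kappa>0$ such that, for every $K\geq 2$, some series-parallel network with one origin-destination pair, free route choice, one entry link of capacity $1$ and a continuous, strictly decreasing inverse demand function has an E-DUE with
$$
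\int_{\{H\geq Kb\}}H~\geq~\kappa\,(\log_2K)^{-23}.
$$
In particular, for every $\varepsilon>0$ the norms $\|H\|_{L^{1+\varepsilon}}$ of these equilibria are unbounded.
\end{theorem}

\begin{proof}
Take the network of Proposition \ref{pulseprop}, and add in parallel a link of capacity $1$ and free-flow time $b-1$. The flow remains a route equilibrium, since $\ell(x)-x\leq b-1$ on $[0,1]$. Extend it to all $x\geq 0$. The new link never has a queue, so
$$
x~\leq~\ell(x)~\leq~\min\{bx,\;x+b-1\}\qquad\forall x\geq 0.
$$
Place an entry link of capacity $1$ and free-flow time $0$ in front of the network. Let traveler $x$ keep the same route and depart at time
$$
t(x)~=~g(\ell(x))-\beta T_A~=~\begin{cases}\ell(x)/b & \hbox{if }\ell(x)\leq T_A,\\ T_A/b+(1+\gamma)(\ell(x)-T_A) & \hbox{if }\ell(x)\geq T_A.\end{cases}
$$
Then $t(0)=0$, and $t(\cdot)$ has a Lipschitz inverse because the capacity into the destination is finite. Admit the travelers $x\leq Q$, where $t(Q)=t_f$. This defines bounded path flows.

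We claim that $t(x)\leq x$ on $[0,Q]$. For early travelers this follows from $\ell(x)\leq bx$. For late travelers, $t(x)\leq t_f$ gives $\ell(x)-T_A\leq(1+\beta T_A)/(1+\gamma)$. Hence
$$
t(x)-\ell(x)~=~\gamma(\ell(x)-T_A)-\beta T_A~\leq~1-\frac{\beta T_A}{1+\gamma}~=~1-b,
$$
and the claim follows from $\ell(x)\leq x+b-1$.

By \eqref{exit}, traveler $x$ therefore leaves the entry link at time $x$, as the route equilibrium requires. At every departure time in $[0,t_f]$, the least effective delay is $\beta T_A$, and it is attained on the paths in use. Departure at a time $t<0$ costs at least $\beta(T_A-t)>\beta T_A$. So the flow is an E-DUE for any inverse demand function with $\Theta[Q]=\beta T_A$.

The travelers $x\leq 1$ are early, because $\ell(1)\leq b<T_A$. For them $H(t(x))=b/\ell'(x)$, which gives the stated estimate. Finally, $\int H^{1+\varepsilon}\geq(Kb)^{\varepsilon}\kappa(\log_2K)^{-23}\to\infty$ as $K\to\infty$.
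\end{proof}

\section{Conclusion}

On Vickrey networks satisfying (A1) and (A3), the single-bottleneck bound $C/(1+\Delta)$ remains valid for the geometric mean of the total departure rate. For one origin with free route choice, and for profiles that keep the entry busy, the limits of equilibrium profiles obey no restriction beyond this bound on each initial interval. Any estimate of $H$ that is uniform in the size of the network must therefore be made in $L\log L$ or a larger space, and cannot be made in $L^2$.

For a single origin-destination pair, the largest number of travelers who can depart while $H\geq KbC$ lies between constant multiples of $(\log K)^{-23}$ and $(\log K)^{-1}$. We have not determined the correct exponent. Nor have we characterized the profiles that violate \eqref{busy}.

\section{Appendix}

\subsection{Construction of the trees}

We prove Proposition \ref{planprop} in a stronger form that keeps track of the queues and the capacity that a plan leaves for later travelers.

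\begin{definition} A positive step function $y$ on $[0,m]$ {\rm yields} $(\lambda,W)$, where $\lambda>0$ and $W\geq 0$, if there are a plan obeying $y$ and a probability distribution $\pi$ on its nodes such that:
\begin{itemize}
\item[(R1)] $M_w\geq\lambda\,\pi(\hbox{subtree rooted at }w)$ for every node $w\neq o$;
\item[(R2)] every node $k$ with $\pi(k)>0$, called an {\rm outlet}, satisfies $\ell_k'\leq y$ on $[0,m]$ and $\ell_k(m)\geq m+W$.
\end{itemize}
We call $y$ {\rm attainable} if it yields $(1,0)$.
\end{definition}

Functions on other intervals are treated by translation. The property persists if $y$ is increased or if $\lambda$ or $W$ is decreased. Stretching the interval multiplies $W$ by the same factor. A constant $y\geq 1$ is attainable with the tree that consists of the root alone.

\begin{lemma}\label{gluelemma}
Suppose that $y_1$ on $[0,m_1]$ yields $(\lambda,W)$, where $\lambda\geq 1$ and $W\geq(1-1/\lambda)m_2$. If $\lambda y_2$ is attainable on $[0,m_2]$, then the concatenation of $y_1$ and $y_2$ is attainable.
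\end{lemma}

\begin{proof}
Route the first $m_1$ travelers by the first plan. Send the fraction $\pi(k)$ of the later travelers to outlet $k$, and on through a new link $(k,k')$ of capacity $\lambda\pi(k)$. By (R1), $X_w'/M_w\leq 1/\lambda\leq 1$ after $m_1$. Induction down the tree in \eqref{clock} then gives
$$
\ell_v(x)~\leq~\max\big\{x,\;\ell_v(m_1)+(x-m_1)/\lambda\big\}\qquad\forall x\in[m_1,m_1+m_2].
$$
At an outlet the second term is the larger one, by (R2) and the assumption on $W$. Hence $\ell_{k'}(x)=\ell_k(m_1)+(x-m_1)/\lambda$ on this interval.

At each $k'$ attach a copy of the plan for $\lambda y_2$, with capacities multiplied by $\lambda\pi(k)$ and exit fractions multiplied by $\pi(k)$. If a node has clock $\tilde\ell$ in that plan, its copy has clock $\ell_k(x)$ for $x\leq m_1$, and $\ell_k(m_1)+\tilde\ell(x-m_1)/\lambda$ afterwards. So the combined plan obeys the concatenated function. Give the outlets of the copies the product distribution. Then (R1) and (R2) hold for the pair $(1,0)$.
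\end{proof}

\begin{lemma}\label{corridorlemma}
For every $c>1$ and $\bar y\geq 1$ there is $\lambda_0>1$ such that, for all numbers $y\in[1,\bar y]$ and $m>0$, the constant function $cy$ on $[0,m]$ yields $(\lambda_0,\,m\log y)$.
\end{lemma}

\begin{proof} By stretching, we may take $m=1$.

\medskip
(i) We first show that a constant $y>1$ yields $(\theta,W)$ whenever $0<\theta<1$ and $0\leq W<\log y$. Choose an integer $J$ so large that $\omega=y^{1/J}$ satisfies $J(1-1/\omega)>W$. Define probabilities
$$
\pi_i=\omega^{-i}-\omega^{-i-1}\quad(0\leq i<J),\qquad\qquad\pi_J=\omega^{-J}.
$$
Divide the travelers into $n$ consecutive blocks of equal size. We build the tree in $n$ rounds. At the start of round $k$, certain nodes carry positive weights that sum to $1$. A node of weight $\nu$ is assigned the fraction $\nu$ of each of the blocks $k,\ldots,n$, and its clock has slope $1$ on these blocks. Initially the root has weight $1$.

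In round $k$, attach to each node $v_0$ of weight $\nu$ a new chain $v_0\to v_1\to\cdots\to v_J$ with $M_{v_i}=\nu\omega^{-i}$. The assigned part of block $k$ travels to $v_J$ and exits. Then replace the weight of $v_0$ by the weights $\nu\pi_0,\ldots,\nu\pi_J$ on $v_0,\ldots,v_J$.

The link into $v_i$ carries nothing before block $k$. It carries the fraction $\nu$ of block $k$, and the fraction $\nu\sum_{l\geq i}\pi_l=M_{v_i}$ of every later block. By \eqref{clock}, $\ell_{v_i}$ equals $\ell_{v_0}$ before block $k$, has slope $\omega^i$ on block $k$, and has slope $1$ afterwards. So the construction can continue, and all slopes are at most $y$.

The final weights form a distribution that satisfies (R1) with $\lambda=1$. Under this distribution, $\ell_v(1)-1$ is the average of $n$ independent variables, each equal to $\omega^i-1$ with probability $\pi_i$. Their mean is $J(1-1/\omega)>W$. By the weak law of large numbers, for large $n$ the nodes with $\ell_v(1)\geq 1+W$ have total weight at least $\theta$. Conditioning on these nodes gives $(\theta,W)$.

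\medskip
(ii) Next we show that, for the same $y$ and $W$, the constant $y$ yields $(\lambda,W)$ for some $\lambda>1$. Choose $\delta>0$ so small that $(1-\delta)\log((1-\delta)y)>W$. Join the root to nodes $A$ and $B$ by links of capacities
$$
M_A~=~1-\delta(1-\delta),\qquad\qquad M_B~=~\delta.
$$
Send the fraction $\delta$ of the travelers in $[\delta,1]$ to $B$, and all other travelers to $A$. Then $\ell_B(x)=x$. Since $X_A$ is concave with $X_A(1)=M_A$, we have $\ell_A=X_A/M_A$. Thus $A$ emits at the constant rate $M_A$ during $[0,1]$, and $B$ emits at the constant rate $M_B$ during $[\delta,1]$.

By (i), the constant $(1-\delta)y$ yields $(\theta,W/(1-\delta))$. Attach that plan at $A$, with capacities multiplied by $M_A$. Attach it also at $B$, with capacities multiplied by $M_B$ and its interval shrunk to $[\delta,1]$. In the first copy a clock $\tilde\ell$ becomes $\tilde\ell\circ\ell_A$, and $\ell_A'\leq 1/(1-\delta)$. Hence all slopes in both copies are at most $y$, and all outlets have $\ell_k(1)\geq 1+W$. Mix the two outlet distributions in the ratio $M_A:M_B$. Then (R1) holds with $\lambda=\theta(M_A+M_B)=\theta(1+\delta^2)$, which exceeds $1$ when $\theta$ is close to $1$.

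\medskip
(iii) Put $y_i=c^{i/2}$ for $i\geq 0$. By (ii), $y_{i+2}$ yields $(\lambda_i',\log y_{i+1})$ for some $\lambda_i'>1$. If $y\in[y_i,y_{i+1}]$, it follows that $cy$ yields $(\lambda_i',\log y)$. Finitely many of these intervals cover $[1,\bar y]$, and we let $\lambda_0$ be the least of the corresponding $\lambda_i'$.
\end{proof}

\begin{lemma}\label{inductionlemma}
Let $y$ be a positive step function on $[0,m]$ with $S(x)=\int_0^x\log y\geq 0$ for all $x$. Then $cy$ is attainable for every $c>1$.
\end{lemma}

\begin{proof}
We use induction on the number $N$ of steps. The first value $y_1$ is at least $1$, so the case $N=1$ is clear. For $N\geq 2$, let the steps end at $x_1<\cdots<x_N=m$, and put $G(x)=S(x)/(m-x)$. On $[0,x_1]$ the function $G$ is continuous and nondecreasing, with $G(0)=0$. Let $x^*$ minimize $G$ over $\{x_1,\ldots,x_{N-1}\}$, and choose $\xi\in[0,x_1]$ with $G(\xi)=G(x^*)$. For $z\in[0,\xi]$, let $y^z$ denote the function $e^{G(z)}y$ on $[z,m]$.

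First we show that $cy^\xi$ is attainable. We have
$$
\int_\xi^x\log y^\xi~=~S(x)-G(x^*)(m-x).
$$
This is nonnegative at $\xi$ and at every $x_i$, hence on all of $[\xi,m]$, and it vanishes at $x^*$. So the restrictions of $y^\xi$ to $[\xi,x^*]$ and $[x^*,m]$ satisfy the hypothesis and have fewer than $N$ steps. We omit the first restriction if $\xi=x^*$. The induction hypothesis and Lemma \ref{gluelemma} with $\lambda=1$ show that $cy^\xi$ is attainable.

Now let $0\leq z<z'\leq\xi$ and $\lambda=e^{G(z')-G(z)}\geq 1$. Then $\lambda y^z=y^{z'}$ on $[z',m]$, and
$$
(m-z')\log\lambda~=~S(z')-S(z)+(z'-z)G(z)~=~(z'-z)\log\big(e^{G(z)}y_1\big).
$$
Take $\lambda_0$ from Lemma \ref{corridorlemma} with $\bar y=e^{G(\xi)}y_1$. If $\lambda\leq\lambda_0$, the restriction of $cy^z$ to $[z,z']$ yields $(\lambda,(m-z')\log\lambda)$. Since $\log\lambda\geq 1-1/\lambda$, Lemma \ref{gluelemma} shows that $cy^z$ is attainable whenever $cy^{z'}$ is. By the uniform continuity of $G$ on $[0,\xi]$, finitely many such steps lead from $\xi$ to $0$, where $y^0=y$.
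\end{proof}

\subsection{Construction of the series-parallel networks}

Let travelers $x\in[x_-,x_+]$, where $x_-\leq 0$ and $x_+\geq 1$, enter a two-terminal network at times $t(x)$. The function $t(\cdot)$ is continuous, increasing and piecewise linear. We call the travelers with $x<0$ {\it forerunners}, those in $[0,1]$ {\it loaders}, and those with $x>1$ the {\it pulse}.

\begin{definition} Let $0<\rho\leq 1\leq\lambda$ and $W\geq 0$. A series-parallel network is a $(\rho,\lambda,W)$-{\rm reservoir} if it has the following property. Suppose that
\begin{itemize}
\item $t'\geq 1/\rho$ for the forerunners;
\item $t(x)=x$ for the loaders;
\item $t'\geq 1/\lambda$ and $t(x)\leq 1+W+(x-1)/\lambda$ for the pulse.
\end{itemize}
Then there is a route equilibrium with $\ell=t$ on $[x_-,0]$, with $\ell'=1/\rho$ for the loaders, and with $\ell'=1/\lambda$ for the pulse.
\end{definition}

A single link of capacity $1$ and free-flow time $0$ is a $(1,1,0)$-reservoir.

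We also use a {\it valve of rate $\rho'$}, for $\rho'\leq\lambda$. Its input consists of forerunners at rate at most $\rho'$, loaders at rate at least $\rho'$, and a pulse at rate $\lambda$. The valve has two parallel links. The first has capacity $\rho'$ and free-flow time $0$, and carries all forerunners and loaders. The wait on it is nondecreasing and reaches some value $d$ at $x=1$. The second link has capacity $\lambda$ and free-flow time $d$. The pulse uses the two links at rates $\rho'$ and $\lambda-\rho'$, so both take time $d$. This is a route equilibrium. It does not delay the forerunners, and it emits the loaders at rate $\rho'$ and the pulse at rate $\lambda$. In particular, appending a valve lowers the parameter $\rho$ of a reservoir to any smaller positive value.

\begin{lemma}\label{steplemma}
Suppose that a $(\rho,1,W)$-reservoir exists. Let $\delta,\sigma\in(0,1)$, $m_B=\sigma(1-\delta)$ and $m_A=1-m_B$. Let $0<M_A\leq m_A$ and $0<M_B\leq\sigma$, with $\lambda=M_A+M_B\geq 1$. Then there is a $(\rho',\lambda,W')$-reservoir, where
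\begin{align*}
\rho'&~=~\rho\,\min\Big\{M_A,\;M_B\frac{1-\sigma}{\sigma}\Big\},\\
W'&~=~\min\Big\{(1+W)\frac{m_A}{M_A}-1,\;\;(1+W)\frac{m_B}{M_B}-(1-\delta)\Big\}.
\end{align*}
\end{lemma}

\begin{proof}
Form two parallel branches $i=A,B$. Branch $i$ begins with a link of capacity $M_i$ and free-flow time $d_i$, where $d_A=0$ and $d_B=\delta(1/\rho'-1)$. It continues with a copy of the given reservoir, with capacities multiplied by $M_i$ and times multiplied by $m_i/M_i$. This copy takes $m_i$ loaders at rate $M_i$. Lower its parameter $\rho$ so that it emits loaders at rate $\rho'$ in branch $A$, and at rate $\rho'\sigma/(1-\sigma)$ in branch $B$. The definition of $\rho'$ permits this.

Send the forerunners and the loaders in $[0,\delta]$ to $A$. Split the other loaders between $A$ and $B$ in the ratio $(1-\sigma):\sigma$, and the pulse in the ratio $M_A:M_B$. Branch $i$ then receives $m_i$ loaders, starting at time $s_i$, where $s_A=0$ and $s_B=\delta$.

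The forerunners pass without delay. The cumulative number of loaders sent to $A$ is concave in $x$, and $M_A\leq m_A$. The loaders enter $B$ at rate $\sigma\geq M_B$. So the first link of each branch discharges its loaders at capacity without interruption. For the pulse, the clock behind that link is
$$
d_i+\max\Big\{s_i+\frac{m_i}{M_i}+\frac{x-1}{\lambda},\;\;t(x)\Big\}.
$$
This clock has slope at least $1/\lambda$. By the definition of $W'$, the second term of the maximum exceeds the first by at most $Wm_i/M_i$. After rescaling, these are exactly the input conditions of a $(\cdot,1,W)$-reservoir. Hence branch $i$ emits its part of the pulse at rate $M_i$.

The arrival clocks of both branches therefore equal $\delta/\rho'$ at $x=\delta$. Both have slope $(1-\sigma)/\rho'$ on $[\delta,1]$ and slope $1/\lambda$ afterwards. For $x<\delta$, branch $A$ takes time at most $d_B$, and branch $B$ takes time at least $d_B$. So the flow is a route equilibrium. It emits the loaders at rate at least $\rho'$, and a final valve of rate $\rho'$ completes the construction.
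\end{proof}

\begin{proof}[Proof of Proposition \ref{pulseprop}]
We apply Lemma \ref{steplemma} with three choices of parameters.

\medskip
(i) Take $\delta=1/4$, $M_A=M_B=1/2$ and $\sigma=\frac23(1-\eta)$, where $\eta=1/(8(1+W))$. Then $\sigma\in[\frac{7}{12},\frac23]$, $m_A=(1+\eta)/2$ and $m_B=(1-\eta)/2$. We get $\lambda=1$, $W'=W+1/8$ and $\rho'\geq\rho/4$. Starting from a single link, we obtain a $(4^{-n},1,n/8)$-reservoir for every $n\geq 1$.

\medskip
(ii) Apply the lemma to this reservoir with $\delta=\sigma=1/2$, $M_A=3/4$ and $M_B=1/2$. The result is a $(4^{-n}/2,\,5/4,\,n/16)$-reservoir, which we call $R_n$.

\medskip
(iii) Apply the lemma to a single link with $\delta=1/2$, $M_A=\theta m_A$ and $M_B=\theta\sigma$, where $\theta<1$. Then $\rho'=\theta(1-\sigma)$, $\lambda=\theta(1+\sigma/2)$ and $W'=(1/\theta-1)/2>0$. Choosing $\sigma$ small and then $\theta$ close to $1$ gives a reservoir $R_0$ with $\rho'\geq 1/b$ and $\lambda>1$.

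\medskip
We now connect reservoirs in series. Say that a network has {\it type} $(r,\mu)$ if, when traveler $x\in[0,1]$ enters at time $x$, it has a route equilibrium with $\ell(0)=0$, with $\ell'=b$ on $[0,1-\mu]$, and with $\ell'=1/r$ on $[1-\mu,1]$. A single link of capacity $1$ and free-flow time $0$ has type $(1,1)$.

To a network of type $(r,\mu)$ we can append any $(\rho,\lambda,W)$-reservoir with $\rho\geq 1/(br)$, $\lambda>1$ and $W>0$. Lower $\rho$ to $1/(br)$ and multiply the capacities by $r$. The first $1-\mu$ travelers are then forerunners. Define $\mu'$ by
$$
\frac{\mu}{\mu'}~=~1+\frac{1-1/\lambda}{W},
$$
and scale time so that the next $\mu-\mu'$ travelers are the loaders. The last $\mu'$ travelers satisfy the conditions on the pulse, because $\mu'(1-1/\lambda)=W(\mu-\mu')$. The combined network has type $(\lambda r,\mu')$.

First append copies of $R_0$ until $r\geq 8$. This leaves $\mu=\kappa$, where $\kappa>0$ depends only on $b$. Then, for $n=1,\ldots,N-1$, append seven copies of $R_n$. This is permitted: since $(5/4)^7>4$, we have $r\geq 2\cdot 4^n$ whenever $R_n$ is used. Each copy of $R_n$ divides $\mu$ by
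$$
1+\frac{16}{5n}~\leq~\Big(1+\frac1n\Big)^{16/5}.
$$
At the end, $r\geq 4^N$ and $\mu\geq\kappa N^{-112/5}\geq\kappa N^{-23}$. Taking $N=\lceil\log_4K\rceil\leq\log_2K$ completes the proof.
\end{proof}

\end{document}
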